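\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.2in]{geometry}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\Av}{\operatorname{Av}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Conditioning a Confidence Interval on Its Own Endpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given its endpoints, a confidence interval for a constant parameter covers with probability zero or one. We show that intervals for conditional objects, such as conditional means and variances, can behave differently. For stationary ergodic processes, under stability, density, smoothness and rank conditions, the usual full-sample interval has asymptotically nominal coverage \emph{conditionally on its own endpoints}. The parameter is fixed, and no second process, sample split or mixing assumption is needed. The conditions hold for the usual estimators in regular zero-mean ARMA and GARCH models whose innovations have a density. The exceptions are the AR(1), where the conclusion is false, and the ARCH(1). For forecasts rounded at the scale of their standard error we obtain a necessary and sufficient condition. Take any estimator that is asymptotically normal given the recent observations, and a square-integrable target that these observations essentially determine. Then coverage given the rounded forecast and standard error is nominal, at every such precision and on logarithmic average over the sample size, if and only if the target has information dimension one.
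\end{abstract}

\section{Introduction}

A forecaster announces that tomorrow's conditional variance lies between 1.8 and 2.3 with 95\% confidence. The user of this forecast wants to know how likely it is that this particular interval is correct. For a constant parameter, frequentist theory has had a negative answer since Neyman (1937): once the endpoints are known, the probability is zero or one. Reading it as 95\% is what Morey et al.\ (2016) call the fundamental confidence fallacy. For conditional objects the position appears to be worse. The object is a function of the observed path, so one would like to hold the path fixed. But the path is also the only source of estimation error, and holding all of it fixed leaves nothing random. Any justification of such an interval must therefore say which part of the observed information can be taken as given.

The traditional device, found in Akaike (1969) and L\"utkepohl (2005), is to estimate the parameters from an independent replicate of the series. Phillips (1979) avoids it in the Gaussian AR(1) by conditioning on the last observation, and Kabaila (1999) argues for the relevance of such conditioning. Beutner, Heinemann and Smeekes (2017), our starting point, treat a general class of weakly dependent models. They split the sample, prove nominal coverage given its final segment, and compare the resulting interval with the usual one. In all of these statements the endpoints remain random. Conditioning on more of the data is the subject of the literature on relevant subsets (Buehler, 1959; M\"uller and Norets, 2016), which concerns constant parameters. Lee (2026) defends the nominal level as a post-data probability, as an alternative to the degenerate probability given the endpoints. Non-degenerate statements are available when the parameter is itself modelled as random, as in Morris (1983). For exchangeable data, van der Laan and Alaa (2024) construct intervals for a future \emph{outcome} that are valid given a calibrated point prediction, and Gavrilopoulos and Ziegel (2026) study intervals for calibrated predictions.

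This paper shows that for conditional objects one can often condition on the reported interval itself, with a fixed parameter and with the interval that practitioners already compute. The reason is that the target varies over time on a scale of order one, while the estimation error is small. If the law of the target is smooth, the position of the interval says almost nothing about that error. The stationary law of the process thus does the work of the smooth prior in the stable estimation principle of Edwards, Lindman and Savage (1963), although no prior is assumed. This heuristic can fail in two ways. The centre and the width of the interval may jointly reveal the estimate, and the law of the target may be rough. Our three theorems address both.

Theorem 1 establishes coverage given the exact report for stationary ergodic processes. It requires a stable estimator, a conditional density for the last few observations, and a report that is a smooth full-rank function of them. Under weak dependence one may also condition on the whole final segment except for those few observations. Theorem 2 verifies the conditions for regular zero-mean ARMA and GARCH models whose innovations have a density, other than the AR(1) and the ARCH(1). In the AR(1) the conclusion is false, and it is restored by rounding the report to a precision coarser than $1/T$. Theorem 3 concerns reports rounded at the scale of the standard error. It needs no parametric model, but assumes asymptotic normality given a final segment that essentially determines the target. For a square-integrable target, it shows that coverage is retained on logarithmic average exactly when the target has information dimension one. Neyman's constant parameter has dimension zero. To our knowledge, coverage given the interval itself has not previously been established for time series intervals.

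Several tools are borrowed. We follow Beutner et al.\ (2017) in using merging in probability. Lemma 1 uses the argument of Eagleson (1976); see also Zweim\"uller (2007). Lemma 2 is a simple case of the results on convergence in variation of Alexandrova, Bogachev and Pilipenko (1999). Lemma 4 combines Wiener's Tauberian theorem with the link between estimation error and information dimension due to Wu and Verd\'u (2011). The idea that a measure of full dimension is nearly uniform at most scales is central in Hochman (2014).

Section 2 defines the report and the coverage property. Section 3 contains the theorems, Section 4 draws consequences for selection and prediction, and Section 5 concludes. The theorems are proved in Appendix A, and the lemmas and the corollary in Appendix B.

\section{General Setup}

\subsection{The Prediction Function and the Report}

Let $\{X_t\}_{t\in\mathbb Z}$ be a real-valued strictly stationary process. Write $\X_{t_1:t_2}=(X_{t_1},\dots,X_{t_2})'$ and $\mathcal I_{t_1:t_2}=\sigma(\X_{t_1:t_2})$. We observe $\X_{1:T}$. A \emph{feature} is a quantity $f(X_T,X_{T-1},\dots)$, where the measurable function $f$ does not depend on $T$. The target is the feature
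\[
\psi_{T+1}=\psi(X_T,X_{T-1},\dots;\theta_0),
\]
where $\theta_0\in\Theta\subset\R^r$ is fixed and unknown. Its gradient in $\theta$ at $\theta_0$ is the feature $w_T$.

Let $\psi^s_{T+1}(\theta)$ be the prediction function with the unobserved $X_0,X_{-1},\dots$ replaced by starting values. Given a full-sample estimator $\hat\theta_T=\hat\theta(\X_{1:T})$, a rate $m_T\to\infty$ and an estimator $\hat\Upsilon_T$ of the asymptotic variance, put
\[
Z_T=m_T(\hat\theta_T-\theta_0),\qquad \hat\psi_{T+1}=\psi^s_{T+1}(\hat\theta_T),\qquad \hat v_T=\hat s_T^2=\hat w_T'\hat\Upsilon_T\hat w_T,
\]
where $\hat w_T$ is the gradient of $\psi^s_{T+1}$ at $\hat\theta_T$. Let $\Phi$ and $\varphi$ be the standard normal cdf and density. For $\gamma_1,\gamma_2\ge0$ with $\gamma=\gamma_1+\gamma_2\in(0,1)$, the usual interval is
\[
I_T=\Big[\hat\psi_{T+1}-\frac{\hat s_T\Phi^{-1}(1-\gamma_2)}{m_T},\ \hat\psi_{T+1}-\frac{\hat s_T\Phi^{-1}(\gamma_1)}{m_T}\Big].
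\]
It contains $\psi_{T+1}$ exactly when
\[
\tau_T:=m_T(\hat\psi_{T+1}-\psi_{T+1})/\hat s_T\in A:=[\Phi^{-1}(\gamma_1),\Phi^{-1}(1-\gamma_2)].
\]
We ignore events of vanishing probability on which these quantities are undefined. We call $(\hat\psi_{T+1},\hat v_T)$ the \emph{report}. It determines $I_T$ at every level, and the endpoints of a two-sided interval determine it.

\subsection{Coverage Given the Report}

Let $BL$ be the set of bounded Lipschitz functions. Two sequences of conditional laws \emph{merge in probability} if their bounded Lipschitz distance tends to zero in probability.

\begin{definition}\textit{(Validity)}
We call $\tau_T$ \emph{valid given} the $\sigma$-algebras $\mathcal H_T$ if its conditional law given $\mathcal H_T$ and $N(0,1)$ merge in probability.
\end{definition}

Validity implies, for all $\gamma_1$ and $\gamma_2$,
\[
\PP[I_T\ni\psi_{T+1}\mid\mathcal H_T]\pto1-\gamma. \tag{2.1}
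\]
It is equivalent to $\EE|\EE[h(\tau_T)-\int h\,d\Phi\mid\mathcal H_T]|\to0$ for all $h\in BL$. We shall often use the identity
\[
\EE\big|\EE[Y\mid\mathcal H]\big|=\sup\{\EE[\chi Y]:\chi\text{ is $\mathcal H$-measurable},\ |\chi|\le1\}. \tag{2.2}
\]
It shows that validity passes to smaller $\sigma$-algebras. It also shows that validity is unaffected if $\tau_T$ is changed by $o_p(1)$, or if the conditioning variables are changed on events of vanishing probability.

Our interest is in the case where $\mathcal H_T$ contains the report. The two standard examples already differ.

\begin{example}
In the AR(1) model $X_t=\beta X_{t-1}+\varepsilon_t$, the textbook report is $\hat\psi_{T+1}=\hat\beta X_T$ and $\hat v_T=(1-\hat\beta^2)X_T^2$. The ratio $\hat v_T/\hat\psi_{T+1}^2$ reveals $|\hat\beta|$. A single observation cannot conceal the estimate in two numbers.
\end{example}

\begin{example}
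In the GARCH(1,1) model, $\psi_{T+1}=\omega/(1-\beta)+\alpha\sum_{j\ge0}\beta^jX_{T-j}^2$. Here $X_T$ and $X_{T-1}$ move the centre and the width of the interval in different directions. A small change in $\hat\theta_T$ can typically be offset by a small change in these two observations, leaving both endpoints where they were.
\end{example}

Dependence on more than the last observation is what makes conditioning difficult in Example 2. It is also what makes conditioning on the report possible.

\section{Asymptotic Justification}

Section 3.1 gives general conditions for conditioning on an exact report, and Section 3.2 applies them to ARMA and GARCH models. Section 3.3 characterizes when one can condition on a rounded report.

\subsection{Conditioning on the Exact Report}

\begin{assumption}\textit{(General Assumptions)}
\begin{enumerate}[1.a]
\item \textit{(Ergodicity)} $\{X_t\}$ is ergodic;
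\item \textit{(Estimator)} $Z_T$ converges in distribution to some law $G_\infty$;
\item \textit{(Stability)} $m_T\big(\hat\theta(\X_{1:T})-\hat\theta(\X_{0:T-1})\big)=o_p(1)$.
\end{enumerate}
\end{assumption}

Condition 1.c says that moving the window by one period has a negligible effect. It holds whenever $Z_T=T^{-1/2}\sum_{t=1}^T\xi_t+o_p(1)$ for features $\xi_t$.

We allow any $\R^d$-valued statistic $R_T$ of the sample in the role of the report. For a fixed $k$, split the path into $U=\X_{T-k+1:T}$ and $V=(X_{T-k},X_{T-k-1},\dots)$. Write $R_T(u,V)$ for the statistic recomputed, estimator included, with $U$ replaced by $u$. Let $\|f\|_{BL,M}$ be the sum of the supremum norm and the Lipschitz constant of $f$ on $\{\|u\|\le M\}$.

\begin{assumption}\textit{(Report)} For some $k\ge d$:
\begin{enumerate}[2.a]
\item \textit{(Density)} $U$ has a conditional Lebesgue density $p(u\mid V)$;
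\item \textit{(Smoothness)} there is a fixed measurable function $R(u,V)$, continuously differentiable in $u$, such that $\|R_T(\cdot,V)-R(\cdot,V)\|_{BL,M}$ is bounded by an $o_p(1)$ variable for every $M$;
\item \textit{(Rank)} $\partial R(U,V)/\partial u'$ has rank $d$ almost surely.
\end{enumerate}
\end{assumption}

Some smoothness is unavoidable. Otherwise a statistic could carry the estimation error in its remote digits. The next assumption is optional. It is the full-sample counterpart of the weak dependence condition of Beutner et al.\ (2017), and it serves only to enlarge the conditioning set.

\begin{assumption}\textit{(Weak Dependence)}
There are $T_P=T_P(T)\ge1$ with $T-T_P\to\infty$ such that $\EE[h(Z_T)\mid\mathcal I_{T_P:T}]\pto\int h\,dG_\infty$ for all $h\in BL$.
\end{assumption}

\begin{remark}
Suppose that $\{X_t\}$ is strong mixing and that $Z_T=T^{-1/2}\sum_{t=1}^T\xi_t+o_p(1)$, where the features $\xi_t$ are square-integrable martingale differences. Then Assumption 3 holds whenever $T-T_P\to\infty$ and $T_P/T\to1$. Indeed, the terms with $t>2T_P-T$ are negligible. The remaining terms are separated from $\mathcal I_{T_P:T}$ by $T-T_P$ periods, so the covariance inequality for bounded variables and (2.2) apply.
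\end{remark}

\begin{assumption}\textit{(Normality)}
$G_\infty=N(0,\Upsilon)$, $v_T:=w_T'\Upsilon w_T>0$ almost surely, $\hat v_T=v_T+o_p(1)$, and $m_T(\hat\psi_{T+1}-\psi_{T+1})=w_T'Z_T+o_p(1)$.
\end{assumption}

\begin{theorem}\textit{(Coverage Given the Exact Report)}
Let Assumptions 1 and 2 hold, and let $W_T$ be a feature with countably many values. Let $\mathcal H_T=\sigma(R_T,W_T)$ or, if Assumption 3 also holds, $\mathcal H_T=\sigma(R_T,W_T,\X_{T_P:T-k})$.
\begin{enumerate}
\item For every vector-valued feature $f_T$ and every bounded continuous $g$,
\[
\EE\Big[g(f_T,Z_T)-\int g(f_T,z)\,dG_\infty(z)\,\Big|\,\mathcal H_T\Big]\pto0.
\]
\item If in addition Assumption 4 holds, then $\tau_T$ is valid given $\mathcal H_T$. In particular, if $R_T=(\hat\psi_{T+1},\hat v_T)$, then
\[
\PP[I_T\ni\psi_{T+1}\mid I_T]\pto1-\gamma.
\]
\end{enumerate}
\end{theorem}

Part 1 allows any rate and any limit law. It says that, after the report has been seen, the estimation error still behaves as if it came from an independent process. Part 2 says that $N(\hat\psi_{T+1},\hat v_T/m_T^2)$ is, asymptotically and on the scale of the standard error, the actual conditional law of the target given the report. The feature $W_T$ may be, for instance, the last $k$ observations rounded to a fixed number of decimals.

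\subsection{ARMA and GARCH Models}

\begin{assumption}\textit{(Models)}
The $\varepsilon_t$ are i.i.d.\ with mean zero and a Lebesgue density. The set $\Theta$ is compact and has $\theta_0$ in its interior. The process is the strictly stationary nonanticipative solution of one of the following models.
\begin{enumerate}[5.a]
\item \textit{(ARMA)} $a(L)X_t=b(L)\varepsilon_t$ with $\EE\varepsilon_t^2<\infty$, $a(z)=1-\sum_{i=1}^pa_iz^i$, $b(z)=1+\sum_{j=1}^qb_jz^j$ and $p+q\ge1$. On $\Theta$, neither polynomial vanishes for $|z|\le1$. At $\theta_0$ they have degrees exactly $p$ and $q$ and no common zero. The target is the conditional mean.
\item \textit{(GARCH)} $X_t=\sigma_t\varepsilon_t$ with $\EE\varepsilon_t^2=1$, $\EE\varepsilon_t^4<\infty$ and $\mathcal B(L)\sigma_t^2=\omega+\mathcal A(L)X_t^2$. Here $\mathcal A(z)=\sum_{i=1}^q\alpha_iz^i$ with $q\ge1$, and $\mathcal B(z)=1-\sum_{j=1}^p\beta_jz^j$. On $\Theta$ we have $\omega>0$, $\alpha_i\ge0$, $\beta_j\ge0$ and $\sum\beta_j<1$. At $\theta_0$, $\mathcal A$ and $\mathcal B$ have no common zero. The target is $\sigma_{T+1}^2$.
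\end{enumerate}
\end{assumption}

We take zero starting values and $m_T=\sqrt T$. The estimator minimizes $Q_T(\theta)=T^{-1}\sum_{t=1}^T\ell_t(\theta)$ over $\Theta$, where $\ell_t=(X_t-\psi_t^s)^2$ under 5.a and $\ell_t=\log\psi_t^s+X_t^2/\psi_t^s$ under 5.b. Denote gradients by a dot and averages over $1\le t\le T$ by a bar. The usual variance estimators are then, respectively,
\[
\hat\Upsilon_T=Q_T\,\Big(\overline{\dot\psi^s_t\dot\psi^{s\prime}_t}\Big)^{-1}
\qquad\text{and}\qquad
\hat\Upsilon_T=\Big(\overline{X_t^4/(\psi_t^s)^2}-1\Big)\Big(\overline{\dot\psi^s_t\dot\psi^{s\prime}_t/(\psi^s_t)^2}\Big)^{-1},
\]
evaluated at $\hat\theta_T$.

\begin{theorem}\textit{(ARMA and GARCH)}
Let Assumption 5 hold, and let $W_T$ be a feature with countably many values.
\begin{enumerate}
\item If the model is neither the AR(1) nor the ARCH(1), then $\tau_T$ is valid given $\sigma(\hat\psi_{T+1},\hat v_T,W_T)$. If moreover $\{X_t\}$ is strong mixing, $T-T_P\to\infty$ and $T_P/T\to1$, then $\X_{T_P:T-k}$ can be added to the conditioning variables. Here $k$ is a constant that depends on the model, and $k=2$ for GARCH.
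\item In every model, including the AR(1) and the ARCH(1), $\tau_T$ is valid given $\sigma(\hat\psi_{T+1})$.
\item In the AR(1), let $\mathcal H_T$ be generated by $\hat\psi_{T+1}$ and $\hat s_T/\sqrt T$, both rounded down to multiples of $\delta_T$, where $\delta_T=0$ means no rounding. If $T\delta_T\to\infty$, then $\tau_T$ is valid given $\mathcal H_T$. If $T\delta_T\to0$, then
\[
\PP[I_T\ni\psi_{T+1}\mid\mathcal H_T]-1\{I_T\ni\psi_{T+1}\}\pto0.
\]
\end{enumerate}
\end{theorem}

Part 3 shows that the rank condition cannot be dropped from Theorem 1. It also shows that the resulting failure is confined to digits far below the standard error.

\begin{remark}
For strong mixing GARCH processes, part 1 allows the last two observations in the conditioning set $\X_{T_P:T}$ to be exchanged for the two endpoints of the interval. One cannot keep both. If $(T-T_P)/\log T\to\infty$, then $\X_{T_P:T}$ determines $\psi_{T+1}$ up to $o_p(T^{-1/2})$, at the true parameter. Together with the report it then determines $\tau_T$ up to $o_p(1)$.
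\end{remark}

\subsection{Conditioning on a Rounded Report}

Reports are published with finitely many digits. For such reports we need no density, differentiability or rank condition, and no parametric model. In this subsection $\psi_{T+1}$ is any real-valued feature, and $\hat\psi_{T+1}$ and $\hat s_T$ are any statistics. The interval $I_T$ and the ratio $\tau_T$ are defined from them as before.

\begin{assumption}\textit{(Validity Given the Final Segment)}
The rate $m_T$ increases strictly to infinity, and $m_{T+1}/m_T\to1$. There are $T_P$ with $T-T_P\to\infty$ such that:
\begin{enumerate}[6.a]
\item \textit{(Scale)} $\hat s_T=s_T+o_p(1)$ for a feature $s_T>0$;
\item \textit{(Pivot)} $\tau_T$ is valid given $\mathcal I_{T_P:T}$;
\item \textit{(Truncation)} $m_T(\psi_{T+1}-\psi^c_{T+1})=o_p(1)$ for some $\mathcal I_{T_P:T}$-measurable $\psi^c_{T+1}$.
\end{enumerate}
\end{assumption}

Conditions 6.a and 6.b follow from Assumptions 3 and 4, because $w_T$ can be approximated in probability by functions of $\X_{T_P:T}$. Condition 6.c corresponds to the assumption on initial conditions in Beutner et al.\ (2017). Thus Assumption 6 expresses the established kind of conditional validity, and we ask when it implies validity given the report.

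Round the forecast and its standard error down to multiples of $\delta/m_T$. The mean absolute error of the conditional coverage is then
\[
D_T(\delta)=\EE\Big|\PP\big[I_T\ni\psi_{T+1}\,\big|\,\lfloor m_T\hat\psi_{T+1}/\delta\rfloor,\lfloor\hat s_T/\delta\rfloor\big]-(1-\gamma)\Big|.
\]
Call $\delta>0$ \emph{admissible} if no multiple of $\delta$ is an atom of $s_T$. This excludes at most countably many values. For a bounded sequence $x_T$, let
\[
\Av_n(x_T)=\frac1{\log(m_{n+1}/m_1)}\sum_{T=1}^nx_T\log\frac{m_{T+1}}{m_T}.
\]
If $m_T$ is a power of $T$, this equals the logarithmic average $(\log n)^{-1}\sum_{T\le n}x_T/T$ up to $o(1)$. For $x_T\ge0$ it then tends to zero exactly when $x_T\to0$ outside a set of logarithmic density zero.

Let $H$ denote Shannon entropy. Following R\'enyi (1959), a square-integrable variable $\xi$, or its law, has \emph{information dimension one} if
\[
H(\lfloor\xi/t\rfloor)/\log(1/t)\to1\qquad\text{as }t\downarrow0.
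\]
The upper limit of this ratio never exceeds one.

\begin{theorem}\textit{(Coverage Given the Rounded Report)}
Let Assumption 6 hold, and fix $\gamma_1$ and $\gamma_2$.
\begin{enumerate}
\item If $\psi_{T+1}$ has a Lebesgue density, then $D_T(\delta)\to0$ for every admissible $\delta$.
\item Let $\EE\psi_{T+1}^2<\infty$. Then $\Av_n(D_T(\delta))\to0$ for every admissible $\delta$ if and only if $\psi_{T+1}$ has information dimension one.
\end{enumerate}
\end{theorem}

The criterion in part 2 involves neither the estimator nor the confidence level. If it holds, every interval satisfying Assumption 6 has the stated property. If it fails, none has, whether it is one-sided or two-sided. Constants and targets with finitely many values fail it, as do some continuously distributed targets.

\begin{example}
In the Poisson autoregression, $X_{t}$ is conditionally Poisson with mean $\psi_t$, and $\psi_{t+1}=\omega+\alpha X_t+\beta\psi_t$. Take $\omega,\alpha,\beta>0$ with $\alpha+\beta<1$, so that there is a stationary square-integrable solution (Ferland, Latour and Oraichi, 2006). We have
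\[
\psi_{T+1}=\sum_{j<n}\beta^j(\omega+\alpha X_{T-j})+\beta^n\psi_{T+1-n}.
\]
The last $n$ counts and $\lfloor\psi_{T+1-n}\rfloor$ therefore leave at most two values for $\lfloor\psi_{T+1}/\beta^n\rfloor$, whose entropy is thus at most $nH(X_0)+O(1)$. So the criterion fails if $H(X_0)<\log(1/\beta)$. If the mean count is one, then $H(X_0)\le\log4$, and it fails for every $\beta<1/4$.
\end{example}

\section{Selection and Prediction Intervals}

A user typically acts on some reports and ignores others. The user may also wish to predict the next observation and allow for parameter uncertainty. Validity given the report covers both uses.

\begin{corollary}\textit{(Selection and Prediction)}
\begin{enumerate}
\item If $\tau_T$ is valid given $\mathcal H_T$, then for every $c>0$,
\[
\sup_{B\in\mathcal H_T:\ \PP[B]\ge c}\big|\PP[I_T\ni\psi_{T+1}\mid B]-(1-\gamma)\big|\to0.
\]
\item In the models of Theorem 2.1, the conditional law of $(\varepsilon_{T+1},\tau_T)$ given the report merges in probability with the product of the innovation law and $N(0,1)$.
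\end{enumerate}
\end{corollary}

Part 1 is uniform over selection rules, including rules that depend on $T$ and on the true parameter. Part 2 concerns the decompositions
\[
X_{T+1}=\hat\psi_{T+1}-T^{-1/2}\hat s_T\tau_T+\varepsilon_{T+1},\qquad
X_{T+1}^2=(\hat\psi_{T+1}-T^{-1/2}\hat s_T\tau_T)\,\varepsilon_{T+1}^2
\]
for ARMA and GARCH models. Prediction intervals that account for estimation, such as those of Pan and Politis (2016), aim to reproduce both random terms. Given the whole sample, the estimation term is degenerate. Given the report, it is asymptotically normal and independent of the innovation, while the forecast and its standard error are fixed. We make no claim about higher-order accuracy.

\section{Conclusion}

For a conditional object, the nominal level can be the asymptotic probability that the interval actually reported is correct. We have proved this for exact reports under ergodicity and the regularity conditions of Section 3.1, which cover most ARMA and GARCH specifications. For rounded reports and square-integrable targets, we have shown that information dimension one is what separates this situation from the classical one, in the sense of logarithmic averages.

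The results have limits. They hold for each fixed stationary process and in probability over reports, not uniformly over either. They condition on the report and not on the parameter estimate or the whole sample. We have not decided whether one can condition on the exact endpoints in the ARCH(1). Nor have we determined when the logarithmic average in Theorem 3 can be replaced by an ordinary limit for a singular target.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Akaike, H. (1969). Fitting autoregressive models for prediction. \emph{Annals of the Institute of Statistical Mathematics} 21, 243--247.

Alexandrova, D. E., V. I. Bogachev and A. Yu. Pilipenko (1999). On the convergence of induced measures in variation. \emph{Sbornik: Mathematics} 190, 1229--1245.

Berkes, I., L. Horv\'ath and P. Kokoszka (2003). GARCH processes: structure and estimation. \emph{Bernoulli} 9, 201--227.

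Beutner, E., A. Heinemann and S. Smeekes (2017). A justification of conditional confidence intervals. arXiv:1710.00643.

Brockwell, P. J. and R. A. Davis (1991). \emph{Time Series: Theory and Methods} (2nd ed.). New York: Springer.

Buehler, R. J. (1959). Some validity criteria for statistical inferences. \emph{Annals of Mathematical Statistics} 30, 845--863.

Eagleson, G. K. (1976). Some simple conditions for limit theorems to be mixing. \emph{Theory of Probability and Its Applications} 21, 637--642.

Edwards, W., H. Lindman and L. J. Savage (1963). Bayesian statistical inference for psychological research. \emph{Psychological Review} 70, 193--242.

Ferland, R., A. Latour and D. Oraichi (2006). Integer-valued GARCH process. \emph{Journal of Time Series Analysis} 27, 923--942.

Francq, C. and J.-M. Zako\"ian (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli} 10, 605--637.

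Gavrilopoulos, G. and J. Ziegel (2026). Uncertainty quantification for expectation-calibrated predictions. arXiv:2608.26703.

Guo, D., S. Shamai and S. Verd\'u (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Transactions on Information Theory} 51, 1261--1282.

Hochman, M. (2014). On self-similar sets with overlaps and inverse theorems for entropy. \emph{Annals of Mathematics} 180, 773--822.

Kabaila, P. (1999). The relevance property for prediction intervals. \emph{Journal of Time Series Analysis} 20, 655--662.

Lee, S. (2026). Either a confidence interval covers, or it doesn't (or does it?): a model-based view of ex-post coverage probability. arXiv:2602.15562.

L\"utkepohl, H. (2005). \emph{New Introduction to Multiple Time Series Analysis}. Berlin: Springer.

Morey, R. D., R. Hoekstra, J. N. Rouder, M. D. Lee and E.-J. Wagenmakers (2016). The fallacy of placing confidence in confidence intervals. \emph{Psychonomic Bulletin \& Review} 23, 103--123.

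Morris, C. N. (1983). Parametric empirical Bayes inference: theory and applications. \emph{Journal of the American Statistical Association} 78, 47--55.

M\"uller, U. K. and A. Norets (2016). Credibility of confidence sets in nonstandard econometric problems. \emph{Econometrica} 84, 2183--2213.

Neyman, J. (1937). Outline of a theory of statistical estimation based on the classical theory of probability. \emph{Philosophical Transactions of the Royal Society A} 236, 333--380.

Pan, L. and D. N. Politis (2016). Bootstrap prediction intervals for linear, nonlinear and nonparametric autoregressions. \emph{Journal of Statistical Planning and Inference} 177, 1--27.

Phillips, P. C. B. (1979). The sampling distribution of forecasts from a first-order autoregression. \emph{Journal of Econometrics} 9, 241--261.

R\'enyi, A. (1959). On the dimension and entropy of probability distributions. \emph{Acta Mathematica Academiae Scientiarum Hungaricae} 10, 193--215.

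Rudin, W. (1962). \emph{Fourier Analysis on Groups}. New York: Interscience.

van der Laan, L. and A. M. Alaa (2024). Self-calibrating conformal prediction. arXiv:2402.07307.

Wu, Y. and S. Verd\'u (2011). MMSE dimension. \emph{IEEE Transactions on Information Theory} 57, 4857--4879.

Zweim\"uller, R. (2007). Mixing limit theorems for ergodic transformations. \emph{Journal of Theoretical Probability} 20, 1059--1071.

\endgroup

\appendix
\section{Lemmas and Proofs of Theorems}

All assertions concern the joint law of the path up to time $T$. By stationarity we may therefore realize $(X_T,X_{T-1},\dots)$ as the same random sequence for every $T$, the sample being its first $T$ entries. Features, as well as $U$ and $V$, then do not depend on $T$, and we write $\psi,w,v,s,W,f$ for them. Let $S$ be the map that deletes the first entry of the sequence. It preserves the measure, and it is ergodic under 1.a. Condition 1.c gives
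\[
Z_T\circ S^j-Z_T\pto0\qquad\text{for every fixed }j. \tag{A.1}
\]
For $g\in L^1(\R)$ and $t>0$, put $g_t(x)=g(x/t)/t$. For a finite measure $\nu$ on $\R$, put
\[
\Delta^g_\nu(t)=\|\nu*g_t\|_1.
\]

\subsection{Lemmas}

\begin{lemma}
Let Assumption 1 hold. Let $\mathcal G_T$ be trivial or, under Assumption 3, any sub-$\sigma$-algebra of $\mathcal I_{T_P:T}$. If $Y$ is an integrable feature and $h\in BL$ has $\int h\,dG_\infty=0$, then $\EE|\EE[Yh(Z_T)\mid\mathcal G_T]|\to0$.
\end{lemma}

\begin{lemma}
Let $R:\R^k\to\R^d$ be continuously differentiable, and let $O$ be the open set on which its derivative has rank $d$. Let $g\in L^1(\R^k)$ vanish almost everywhere outside $O$. Then the image of the signed measure $g(u)\,du$ under $R$ is absolutely continuous. If $R_n$ are Borel maps with $\|R_n-R\|_{BL,M}\to0$ for every $M$, then the images under $R_n$ converge to it in total variation.
\end{lemma}

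\begin{lemma}
Under Assumption 5, $Z_T$ has the martingale expansion of Remark 1, and Assumptions 1 and 4 hold. For every $k$, conditions 2.a and 2.b hold with $R_T=(\hat\psi_{T+1},\hat v_T)$ and $R=(\psi,v)$.
\end{lemma}

\begin{lemma}
Let $g\in L^1(\R)$ be real-valued and nonzero with $\int g=0$. Let $\nu$ be a finite measure, and let $m_T$ be as in Assumption 6.
\begin{enumerate}[(i)]
\item If $\nu$ is absolutely continuous, then $\Delta^g_\nu(t)\to0$ as $t\downarrow0$.
\item For every $\sigma>0$, $\Av_n\big(\Delta^g_\nu(\sigma/m_T)-\Delta^g_\nu(1/m_T)\big)\to0$.
\item If $\nu$ is a probability measure with finite variance, then $\Av_n(\Delta^g_\nu(1/m_T))\to0$ if and only if $\nu$ has information dimension one.
\end{enumerate}
\end{lemma}

\subsection{Proofs of Theorems}

\noindent\textbf{Proof of Theorem 1.}
Let $\Gamma_T$ be constant or, under Assumption 3, equal to $\X_{T_P:T-k}$. In both cases it is a function of $V$. Let $Y=Y(U,V)$ be a feature with $|Y|\le1$, and let $h\in BL$ satisfy $\int h\,dG_\infty=0$. The main step is to show that
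\[
\sup_{|\chi|\le1}\big|\EE[\chi(R_T,\Gamma_T)\,Y\,h(Z_T)]\big|\to0, \tag{A.2}
\]
where the supremum is over Borel functions.

First, by (A.1), we may replace $Z_T$ in (A.2) by $Z_T^-=Z_T\circ S^k$, which is a function of $V$.

Second, we replace $R_T$ by $R=R(U,V)$. For fixed $V$, let $\eta_T(V)$ be the total variation norm of the difference between the images of $Y(u,V)p(u\mid V)\,du$ under $R_T(\cdot,V)$ and under $R(\cdot,V)$. By 2.b, every subsequence has a further subsequence along which, almost surely, $\|R_T(\cdot,V)-R(\cdot,V)\|_{BL,M}\to0$ for all integers $M$. By 2.c, Lemma 2 applies for almost every $V$. Hence $\eta_T\pto0$, and $\EE\eta_T\to0$ because $\eta_T\le2$. Conditioning on $V$ fixes $\Gamma_T$ and $Z_T^-$, so that
\[
\sup_{|\chi|\le1}\big|\EE[\{\chi(R_T,\Gamma_T)-\chi(R,\Gamma_T)\}\,Y\,h(Z_T^-)]\big|\le\|h\|_\infty\,\EE\eta_T\to0. \tag{A.3}
\]

Third, consider the signed measure $B\mapsto\EE[Y1\{(R,V)\in B\}]$. By the first part of Lemma 2 and Fubini's theorem, it is absolutely continuous with respect to the product of Lebesgue measure and the law of $V$. Let $\pi(x,V)$ be its density, so that $\int\EE|\pi(x,V)|\,dx\le1$. Then, for all $|\chi|\le1$,
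\begin{align*}
\big|\EE[\chi(R,\Gamma_T)\,Y\,h(Z_T^-)]\big|
&=\Big|\int\EE[\chi(x,\Gamma_T)\,\pi(x,V)\,h(Z_T^-)]\,dx\Big|\\
&\le\int\EE\big|\EE[\pi(x,V)\,h(Z_T^-)\mid\Gamma_T]\big|\,dx.
\end{align*}
For almost every $x$, $\pi(x,V)$ is an integrable feature. The last integrand therefore tends to zero by Lemma 1 and (A.1). It is dominated by $\|h\|_\infty\EE|\pi(x,V)|$, and (A.2) follows.

Apply (A.2) with $Y1\{W=j\}$ in place of $Y$, and sum over the values $j$ of $W$. The $j$th term is at most $\|h\|_\infty\PP[W=j]$. Dominated convergence and (2.2) give
\[
\EE\big|\EE[Yh(Z_T)\mid\mathcal H_T]\big|\to0. \tag{A.4}
\]

Now let $g$ be bounded and continuous, and let $\epsilon>0$. Choose compact sets $K_1$ and $K_2$ such that $K_1$ carries mass at least $1-\epsilon$ for $f$, and $K_2$ does so for $G_\infty$ and for every $Z_T$. By uniform continuity, there are a finite Borel partition $\{B_i\}$ of $K_1$ and functions $h_i\in BL$ with $\|h_i\|_\infty\le\|g\|_\infty$ such that $|g(x,z)-h_i(z)|\le\epsilon$ on $B_i\times K_2$. Then $g(f,Z_T)-\int g(f,z)\,dG_\infty(z)$ differs from
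\[
\sum_i1\{f\in B_i\}\Big(h_i(Z_T)-\int h_i\,dG_\infty\Big)
\]
by $O(\epsilon)$ in $L^1$, uniformly in $T$. Part 1 now follows from (A.4).

For part 2 take $f=w/\sqrt v$ and $g(f,z)=h(f'z)$ with $h\in BL$. Under Assumption 4 we have $\tau_T=f'Z_T+o_p(1)$ and $\int h(f'z)\,dG_\infty(z)=\int h\,d\Phi$. \qed

\bigskip
\noindent\textbf{Proof of Theorem 2.}
In both models
\[
\psi(X_T,X_{T-1},\dots;\theta)=c_0(\theta)+\sum_{j\ge1}c_j(\theta)\,\kappa(X_{T+1-j}). \tag{A.5}
\]
Put $c(z)=\sum_{j\ge1}c_jz^j$. For ARMA, $\kappa(x)=x$, $c_0=0$ and $c=1-a/b$. For GARCH, $\kappa(x)=x^2$, $c_0=\omega/\mathcal B(1)$ and $c=\mathcal A/\mathcal B$. At $\theta_0$ the series $c$ is not identically zero.

\emph{Parts 1 and 2.} By Lemma 3, Remark 1 and Theorem 1, only the rank condition 2.c remains to be checked. Let $y_j=\kappa(X_{T+1-j})$ for $j\le k$. Given $V$, the vector $y$ has a density, and $\partial y/\partial u'$ is almost surely invertible. We may therefore compute ranks in the variable $y$.

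Let $\mathbf c=(c_1,\dots,c_k)'$ and $C=\partial\mathbf c'/\partial\theta$, both at $\theta_0$. We have $w=w^0(V)+Cy$, and so
\[
\frac{\partial\psi}{\partial y}=\mathbf c,\qquad \frac{\partial v}{\partial y}=2C'\Upsilon\big(w^0(V)+Cy\big).
\]
Choosing $k$ with $\mathbf c\ne0$ proves part 2.

Suppose in addition that some row of $C$ is not a multiple of $\mathbf c'$. Since $\Upsilon$ is positive definite, the range of $C'\Upsilon C$ is the row space of $C$. The set of $y$ for which $\partial v/\partial y$ is a multiple of $\mathbf c$ is then empty or a proper affine subspace. Hence the rank is two almost surely. Such a $k$ exists as soon as some $\partial c(z)/\partial\theta_i$ is not a constant multiple of $c(z)$. There are three cases.
\begin{itemize}
\item In an ARMA model with $q\ge1$, $\partial c/\partial b_1=za/b^2$. This has a pole of higher order than $c$ at each zero of $b$, because $za$ does not vanish there.
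\item In an AR($p$) model with $p\ge2$, $\partial c/\partial a_1=z$, whereas $c$ has degree $p$.
\item In a GARCH model, $c(z)$ starts with $\alpha_1z$, and $\alpha_1>0$. If $q\ge2$, then $\partial c/\partial\alpha_2=z^2/\mathcal B$. If $p\ge1$, then $\partial c/\partial\beta_1=z\mathcal A/\mathcal B^2$. Either series starts with a nonzero multiple of $z^2$, so $k=2$ suffices.
\end{itemize}
This proves part 1.

\emph{Part 3.} Write $\beta=a_1\ne0$. With probability tending to one, $\hat\beta$ is the unconstrained least squares estimator, and then
\[
\hat\Upsilon_T=1-\hat\beta^2+X_T^2\Big/\sum_{t<T}X_t^2=1-\hat\beta^2+O_p(T^{-1}).
\]
Also $\hat\psi_{T+1}=\hat\beta X_T$, $\hat v_T=\hat\Upsilon_TX_T^2$, and $X_T\ne0$ almost surely. Hence
\[
\operatorname{sign}(\beta)\big(1+\hat v_T/\hat\psi_{T+1}^2\big)^{-1/2}=\hat\beta+O_p(T^{-1}).
\]
If $T\delta_T\to0$, rounding changes $\hat\psi_{T+1}$ and $\hat s_T$ by $o(T^{-1/2})$. So $\hat\beta$ is within $o_p(T^{-1/2})$ of an $\mathcal H_T$-measurable variable. Since
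\[
\tau_T=\operatorname{sign}(\beta\hat\psi_{T+1})\sqrt T(\hat\beta-\beta)/\sqrt{1-\beta^2}+o_p(1),
\]
the ratio $\tau_T$ is within $o_p(1)$ of an $\mathcal H_T$-measurable variable. Its limit law is continuous. The coverage event thus agrees with an event in $\mathcal H_T$ with probability tending to one, which proves the second claim.

Suppose that $T\delta_T\to\infty$, and put $\lambda_T=\sqrt{1-\beta^2}/(|\beta|\sqrt T\delta_T)$. Then
\[
\hat s_T/(\sqrt T\delta_T)=\lambda_T|\hat\psi_{T+1}|+O_p\big(1/(T\delta_T)\big).
\]
The left-hand side and $\lambda_T|\hat\psi_{T+1}|$ are both nonnegative. Fix $\eta<1/2$. Outside an event of vanishing probability, they have the same integer part unless $\lambda_T|\hat\psi_{T+1}|$ is within $\eta$ of a positive integer.

For every $\lambda>0$, the set of $x\in[-K,K]$ with $\lambda|x|$ within $\eta$ of a positive integer has Lebesgue measure at most $8\eta K$. By the argument for (A.3), the law of $\hat\psi_{T+1}$ converges in total variation to the absolutely continuous law of $\psi$. Letting $\eta\downarrow0$ and then $K\to\infty$ shows that the integer parts agree with probability tending to one. So the rounded report equals a function of $\hat\psi_{T+1}$ with probability tending to one, and part 2 gives the first claim. \qed

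\bigskip
\noindent\textbf{Proof of Theorem 3.}
Write $m=m_T$. Let $N$ be standard normal and independent of the process.

\emph{Step 1: reduction to a Gaussian experiment.}
Let $F_T$ be the conditional cdf of $\tau_T$ given $\mathcal I_{T_P:T}$. By 6.b, $\sup_x|F_T(x)-\Phi(x)|\pto0$. With an independent uniform variable $\zeta$, define
\[
N_T=\Phi^{-1}\big(F_T(\tau_T-)+\zeta\{F_T(\tau_T)-F_T(\tau_T-)\}\big).
\]
Then $N_T$ is standard normal and independent of $\mathcal I_{T_P:T}$, and $N_T-\tau_T\pto0$. Since $T-T_P\to\infty$, there are $\mathcal I_{T_P:T}$-measurable variables $s^c$ with $s^c-s\pto0$. Using $m\hat\psi_{T+1}=m\psi+\hat s_T\tau_T$ together with 6.a and 6.c, we obtain
\begin{align*}
(m\hat\psi_{T+1},\hat s_T,\tau_T)&=(m\psi^c+s^cN_T,\,s^c,\,N_T)+o_p(1),\\
(m\psi+sN,\,s,\,N)&=(m\psi^c+s^cN,\,s^c,\,N)+o_p(1).
\end{align*}
The leading terms on the right have the same law.

Fix an admissible $\delta$. Given $(\psi,s)$, the probability that $m\psi+sN$ is within $\eta$ of $\delta\mathbb Z$ is at most $2\eta(1/\delta+1/s)$. Unconditionally it therefore tends to zero with $\eta$, uniformly in $T$. So do the probabilities that $s$ is within $\eta$ of $\delta\mathbb Z$ and that $N$ is within $\eta$ of an endpoint of $A$. It follows that the laws of
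\[
\big(\lfloor m\hat\psi_{T+1}/\delta\rfloor,\lfloor\hat s_T/\delta\rfloor,1\{\tau_T\in A\}\big)
\quad\text{and}\quad
\big(\lfloor(m\psi+sN)/\delta\rfloor,\lfloor s/\delta\rfloor,1\{N\in A\}\big)
\]
differ by $o(1)$ in total variation.

Put $g=(1_A-(1-\gamma))\varphi$. This function is nonzero, with $\int g=0$ and $\|g\|_1\le1$. Let $C_j^\delta=[j\delta,(j+1)\delta)$. We conclude that $D_T(\delta)=D_T^*(\delta)+o(1)$, where
\[
D_T^*(\delta)=\sum_{j\ge0}\sum_{i\in\mathbb Z}\Big|\int_{C_i^\delta}f_j^\delta(y)\,dy\Big|,\qquad
f_j^\delta(y)=\EE\big[1\{s\in C_j^\delta\}\,g_s(y-m\psi)\big].
\]

\emph{Step 2: removing the rounding.}
For $\epsilon>0$, let $\mu_j^\epsilon(B)=\PP[\psi\in B,\,s\in C_j^\epsilon]$ and $\sigma_j=(j+1)\epsilon$. Define $\tilde f_j^\epsilon$ like $f_j^\epsilon$, but with $g_{\sigma_j}$ in place of $g_s$. A change of scale gives
\[
L_T(\epsilon):=\sum_{j\ge0}\|\tilde f_j^\epsilon\|_1=\sum_{j\ge0}\Delta^g_{\mu_j^\epsilon}(\sigma_j/m).
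\]
The $j$th term is at most $\PP[s\in C^\epsilon_j]$, which justifies the limits taken under this sum below. Let
\[
\omega(\eta)=\sup\{\|g_\lambda(\cdot+x)-g\|_1:|x|\le\eta,\ 1\le\lambda\le1+\eta\},\qquad\Omega(\epsilon)=\EE\,\omega(\epsilon/s).
\]
Translations and dilations are continuous in $L^1$, and $\omega\le2$. Hence $\Omega(\epsilon)\to0$ as $\epsilon\downarrow0$. On $\{s\in C_j^\epsilon\}$ we have $1\le\sigma_j/s\le1+\epsilon/s$, so that
\[
\sum_j\|\tilde f_j^\epsilon(\cdot+x)-f_j^\epsilon\|_1\le\Omega(\epsilon)\qquad\text{for }|x|\le\epsilon. \tag{A.6}
\]
If $\delta/\epsilon$ is an integer, each $f_j^\delta$ is a sum of functions $f_l^\epsilon$. The triangle inequality and (A.6) with $x=0$ give
\[
D_T^*(\delta)\le L_T(\epsilon)+\Omega(\epsilon). \tag{A.7}
\]
For the reverse bound, let $\Pi$ replace a function by its average on each $C_i^\delta$. Then $D_T^*(\delta)=\sum_j\|\Pi f_j^\delta\|_1$. Two points of the same cell are less than $\delta$ apart, and so
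\[
\|\tilde f_j^\delta-\Pi f_j^\delta\|_1\le\delta^{-1}\int_{-\delta}^\delta\|\tilde f_j^\delta(\cdot+x)-f_j^\delta\|_1\,dx.
\]
Summing over $j$ and using (A.6), we get
\[
L_T(\delta)\le D_T^*(\delta)+2\Omega(\delta). \tag{A.8}
\]

\emph{Step 3: sufficiency.}
If $\psi$ has a density, then so has every $\mu_j^\epsilon$, and $L_T(\epsilon)\to0$ by Lemma 4(i). Letting $\epsilon\downarrow0$ in (A.7) proves part 1.

Now let $\psi$ be square integrable with information dimension one, and let $B$ be an event of positive probability. Denote by $H_B(t)$ the entropy of $\lfloor\psi/t\rfloor$ given $B$. Then
\[
H(\lfloor\psi/t\rfloor)\le\log2+\PP[B]\,H_B(t)+\PP[B^c]\,H_{B^c}(t).
\]
Both conditional entropies are at most $\log(1/t)+O(1)$, because the conditional variances are finite. Hence $H_B(t)/\log(1/t)\to1$. Every nonzero $\mu_j^\epsilon$, once normalized, therefore has information dimension one. Lemma 4(ii) and (iii) give $\Av_n(L_T(\epsilon))\to0$. By (A.7), $\Av_n(D_T(\delta))\to0$.

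\emph{Step 4: necessity.}
Suppose that $\Av_n(D_T(\delta))\to0$ for every admissible $\delta$. The law of $\psi$ is $\mu=\sum_j\mu_j^\delta$, and so $\Delta_\mu^g\le\sum_j\Delta^g_{\mu_j^\delta}$. By Lemma 4(ii) and (A.8),
\[
\limsup_n\Av_n\big(\Delta^g_\mu(1/m_T)\big)\le\limsup_n\Av_n\big(L_T(\delta)\big)\le2\Omega(\delta).
\]
Let $\delta\downarrow0$ through admissible values, and apply Lemma 4(iii). \qed

\section{Additional Proofs}

\subsection{Proofs of Lemmas}

\noindent\textbf{Proof of Lemma 1.}
Let $\mathcal G_T$ be trivial. For each fixed $j$, invariance of the measure and (A.1) give
\[
\EE[Yh(Z_T)]=\EE[(Y\circ S^j)\,h(Z_T\circ S^j)]=\EE[(Y\circ S^j)\,h(Z_T)]+o(1).
\]
Average over $j<J$ and use $\EE h(Z_T)\to0$. This yields
\[
\limsup_T\big|\EE[Yh(Z_T)]\big|\le\|h\|_\infty\,\EE\Big|J^{-1}\sum_{j<J}Y\circ S^j-\EE Y\Big|.
\]
The right-hand side tends to zero as $J\to\infty$ by the mean ergodic theorem.

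Under Assumption 3, approximate $Y$ in $L^1$ by a bounded function $Y'$ of finitely many entries of the sequence. For large $T$ it is $\mathcal I_{T_P:T}$-measurable, and then
\[
\EE\big|\EE[Y'h(Z_T)\mid\mathcal G_T]\big|\le\|Y'\|_\infty\,\EE\big|\EE[h(Z_T)\mid\mathcal I_{T_P:T}]\big|\to0.
\]
The approximation error is at most $\|h\|_\infty\EE|Y-Y'|$. \qed

\bigskip
\noindent\textbf{Proof of Lemma 2.}
Both conclusions are preserved under sums and $L^1$ limits of $g$, since taking images does not increase total variation. We may thus use the inverse function theorem and a partition of unity to reduce to the following case. The function $g$ is continuous, with compact support in a bounded open set. On this set, after reordering the coordinates,
\[
\Psi(u)=(R(u),u_{d+1},\dots,u_k)
\]
is a diffeomorphism onto a ball $B$, with Lipschitz inverse. The image of $g(u)\,du$ under $\Psi$ has a continuous density $\tilde g$ with compact support in $B$. Projecting on the first $d$ coordinates gives the first claim.

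Define $\Psi_n$ in the same way from $R_n$. Choose a Lipschitz function $\zeta$ with compact support in $B$ that equals one on the support of $\tilde g$. Put
\[
H_n=\mathrm{id}+\zeta\cdot(\Psi_n\circ\Psi^{-1}-\mathrm{id}),
\]
and let $H_n$ be the identity outside $B$. The supremum norm and the Lipschitz constant of $H_n-\mathrm{id}$ tend to zero. For large $n$, $H_n$ is therefore a bi-Lipschitz bijection of $\R^k$.

By the change of variables formula for Lipschitz maps, the image of $\tilde g(y)\,dy$ under $H_n$ has density $(\tilde g/|\det DH_n|)\circ H_n^{-1}$. These densities vanish outside a fixed bounded set and converge to $\tilde g$ in $L^\infty$, hence in $L^1$. Finally, $H_n\circ\Psi=\Psi_n$ on the support of $g$. Projecting gives the second claim. \qed

\bigskip
\noindent\textbf{Proof of Lemma 3.}
We use the following facts from the standard asymptotic theory of these estimators. There are a closed ball $\mathscr V\subset\Theta$ centred at $\theta_0$ and a constant $\eta>0$ such that:
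\begin{enumerate}[(F1)]
\item $Z_T=T^{-1/2}\sum_{t=1}^T\xi_t+o_p(1)$, where the features $\xi_t$ are ergodic martingale differences with nonsingular covariance matrix $\Upsilon$, and $\hat\Upsilon_T\pto\Upsilon$;
\item outside any given neighbourhood of $\theta_0$, the infimum of $Q_T$ exceeds $Q_T(\theta_0)$ by a positive constant with probability tending to one;
\item $\partial^2Q_T/\partial\theta\partial\theta'\ge2\eta I$ throughout $\mathscr V$ with probability tending to one.
\end{enumerate}
For ARMA, the suprema over $\Theta$ of the residuals and their derivatives are square integrable. The facts then follow from the uniform ergodic theorem and the martingale central limit theorem; see Brockwell and Davis (1991, Sections 8.11 and 10.8). For GARCH, they come from the proofs of Theorems 2.1 and 2.2 of Francq and Zako\"ian (2004); see also Berkes, Horv\'ath and Kokoszka (2003). Those proofs further show, for $\mathscr V$ small enough, that $\sup_{\mathscr V}X_t^4/\sigma_t^4(\theta)$ is integrable. They also show that the suprema over $\mathscr V$ of the first two derivatives of $\sigma_t^2(\theta)$, divided by $\sigma_t^2(\theta)$, have moments of all orders. Truncation changes these bounds by at most an $O_p(1)$ factor, uniformly in $t$.

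Let $\Lambda_T(\theta)$ collect the sample averages in the definition of $\hat\Upsilon_T$. Then $\hat\Upsilon_T$ is a function of $\Lambda_T(\hat\theta_T)$, and this function is smooth near the probability limit of $\Lambda_T(\hat\theta_T)$. We have
\[
\sup_{\mathscr V}\|\partial\Lambda_T/\partial\theta'\|=o_p(T). \tag{B.1}
\]
Indeed, every entry of this derivative is $O_p(1)$, except possibly that of the average of $X_t^4/(\psi_t^s)^2$. The latter is at most
\[
2\,\sup_{\mathscr V}\overline{X_t^4/(\psi_t^s)^2}\cdot\max_{t\le T}\sup_{\mathscr V}\|\dot\psi_t^s/\psi_t^s\|=O_p(1)\,o_p(T).
\]

The coefficients $c_j(\theta)$ in (A.5) and their derivatives of any fixed order are $O(\rho^j)$ on $\Theta$, for some $\rho<1$. Also, $X_t$ has a finite moment of some positive order. Consequently $\psi^s_{T+1}$ and its derivatives in $(\theta,u)$ converge geometrically fast to those of $\psi$. The convergence is almost sure and uniform over $\Theta\times\{\|u\|\le M\}$.

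The process is ergodic, as a measurable function of an i.i.d.\ sequence, and (F1) gives the rest of Assumption 1. Condition 2.a holds because each $X_t$ has a conditional density given its past. A Taylor expansion gives Assumption 4, provided that $w\ne0$ almost surely. For GARCH this holds because $\partial\psi/\partial\omega>0$. For ARMA, $w$ is a nonconstant affine function of $U$ given $V$, so it follows from 2.a.

It remains to prove 2.b. Replacing $U$ by $u$ changes only the last $k$ terms of each sample average. Thus
\[
Q_T(\theta,u)=Q_T(\theta)+T^{-1}E_T(\theta,u),\qquad\Lambda_T(\theta,u)=\Lambda_T(\theta)+T^{-1}E_T^\circ(\theta,u).
\]
The functions $E_T$ and $E_T^\circ$, with their derivatives up to order two, are $O_p(1)$ uniformly over $\Theta\times\{\|u\|\le M\}$. For GARCH this uses that $\psi_t^s$ is bounded away from zero.

By (F2) and (F3), the following holds with probability tending to one, simultaneously for all $\|u\|\le M$. Every minimizer of $Q_T(\cdot,u)$ lies in the interior of $\mathscr V$, and the Hessian of $Q_T(\cdot,u)$ is at least $\eta I$ on $\mathscr V$. The minimizer $\hat\theta(u)$ is then unique and solves the first-order condition. Strong convexity gives
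\[
\eta\,\|\hat\theta(u)-\hat\theta(\tilde u)\|\le T^{-1}\sup_{\mathscr V}\Big\|\frac{\partial E_T(\theta,u)}{\partial\theta}-\frac{\partial E_T(\theta,\tilde u)}{\partial\theta}\Big\|=O_p(T^{-1})\,\|u-\tilde u\|.
\]
In the same way, $\|\hat\theta(u)-\hat\theta_T\|=O_p(T^{-1})$ uniformly in $u$. Together with (B.1), these bounds yield
\[
\|\Lambda_T(\hat\theta(\cdot),\cdot)-\Lambda_T(\hat\theta_T)\|_{BL,M}=o_p(1).
\]
Hence the recomputed pair $\hat\vartheta(u)=(\hat\theta(u),\hat\Upsilon(u))$ satisfies $\|\hat\vartheta(\cdot)-(\theta_0,\Upsilon)\|_{BL,M}=o_p(1)$.

Finally, $R_T(u,V)=P_T(u,\hat\vartheta(u))$, where $P_T(u,\theta,\Sigma)=(\psi^s_{T+1},\dot\psi^{s\prime}_{T+1}\Sigma\dot\psi^s_{T+1})$. The function $P_T$ and its first derivatives converge, uniformly on compact sets, to those of its smooth untruncated version. Condition 2.b follows from the chain rule. \qed

\bigskip
\noindent\textbf{Proof of Lemma 4.}
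(i) Let $f$ be the density of $\nu$. Since $\int g=0$,
\[
\Delta_\nu^g(t)\le\int\|f(\cdot-tx)-f\|_1\,|g(x)|\,dx\to0.
\]

(ii) We have $|\Delta_\nu^g(t)-\Delta^g_\nu(t')|\le\nu(\R)\,\|g_{t/t'}-g\|_1$. So $\Delta_\nu^g$ is bounded, and it is uniformly continuous in $\log t$. The average is a Riemann sum in $\log t$ whose mesh tends to zero. Hence, for every $\sigma>0$,
\[
\Av_n\big(\Delta^g_\nu(\sigma/m_T)\big)=\frac1{\log m_{n+1}}\int_{1/m_{n+1}}^1\Delta^g_\nu(t)\,\frac{dt}t+o(1). \tag{B.2}
\]

(iii) Let $\mathcal J$ be the set of all complex-valued $f\in L^1(\R)$ such that
\[
\frac1{\log(1/\epsilon)}\int_\epsilon^1\Delta_\nu^f(t)\,\frac{dt}t\to0\qquad\text{as }\epsilon\downarrow0.
\]
By (B.2) and $m_{n+1}/m_n\to1$, we must show that $g\in\mathcal J$ exactly when $\nu$ has information dimension one.

The set $\mathcal J$ is a closed linear subspace of $L^1(\R)$, invariant under translations and dilations. Suppose that it contains a nonzero real function $f$. The Fourier transform of $f$ is nonzero at some pair of points $\pm x_0\ne0$. The transforms of the dilates of $f$ therefore have no common zero, except possibly the origin.

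We use the following form of Wiener's theorem (Rudin, 1962, Section 7.2). If the Fourier transforms of the members of a closed translation-invariant subspace of $L^1(\R)$ have no common zero outside the origin, then the subspace contains every function with integral zero. It follows that $g\in\mathcal J$ if and only if $f^*\in\mathcal J$, where $f^*(x)=x\varphi(x)$.

Let $\xi\sim\nu$ and $N\sim N(0,1)$ be independent. Put $Y_t=\xi+tN$ and $\varrho(t)=\EE(\EE[N\mid Y_t])^2$. Then $\Delta_\nu^{f^*}(t)=\EE|\EE[N\mid Y_t]|$. The inequalities of Jensen and H\"older, with $\EE N^4=3$, give
\[
\Delta_\nu^{f^*}(t)^2\le\varrho(t)\le3^{1/3}\Delta_\nu^{f^*}(t)^{2/3}.
\]
So $f^*\in\mathcal J$ if and only if the logarithmic average of $\varrho$ over $[\epsilon,1]$ tends to zero.

Guo, Shamai and Verd\'u (2005, Theorem 1) show that, for $\xi$ of finite variance, the derivative of the mutual information $I(\xi;Y_t)$ with respect to $t^{-2}$ is $\frac12\EE(\xi-\EE[\xi\mid Y_t])^2$. This equals $\frac12t^2(1-\varrho(t))$. Therefore
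\[
I(\xi;Y_\epsilon)-I(\xi;Y_1)=\int_\epsilon^1(1-\varrho(t))\,\frac{dt}t. \tag{B.3}
\]

Let $K=\lfloor\xi/\epsilon\rfloor$. Given $K$, the variance of $\xi$ is at most $\epsilon^2$, and so
\[
I(\xi;Y_\epsilon)\le H(K)+I(\xi;Y_\epsilon\mid K)\le H(K)+\tfrac12\log2.
\]
Conversely, the integer $K-\lfloor Y_\epsilon/\epsilon\rfloor$ is at most $1+|N|$ in absolute value, so its entropy is bounded uniformly in $\epsilon$. Hence
\[
I(\xi;Y_\epsilon)\ge H(K)-H(K\mid\lfloor Y_\epsilon/\epsilon\rfloor)\ge H(K)-O(1).
\]
Inserting both bounds in (B.3) gives
\[
\frac1{\log(1/\epsilon)}\int_\epsilon^1\varrho(t)\,\frac{dt}t=1-\frac{H(\lfloor\xi/\epsilon\rfloor)}{\log(1/\epsilon)}+o(1),
\]
which proves (iii). \qed

\subsection{Proof of the Corollary}

\noindent\textbf{Proof of Corollary 1.}
In part 1 the supremum is at most $c^{-1}\EE|\PP[I_T\ni\psi_{T+1}\mid\mathcal H_T]-(1-\gamma)|$. This tends to zero by (2.1). In part 2, $\varepsilon_{T+1}$ is independent of $(X_T,X_{T-1},\dots)$. The conditional law is thus exactly the product of the innovation law and the conditional law of $\tau_T$, and Theorem 2.1 applies. \qed

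\end{document}
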